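# When a Larger Selection Model Undoes Model Averaging: HRC$_p$ with Missing Responses and Many Selection Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract:** HRC$_p$ model averaging for varying-coefficient partially linear models with missing responses is known to be asymptotically optimal when the selection probability has a fixed number $k$ of parameters. We let $k$ grow. We assume a logistic selection model, probabilities bounded away from zero and one, and small leverages. The oracle risk $\xi$ must dominate the squared number of candidates and the second-order and approximation errors of the fits. For nested candidates, we bound the excess risk of HRC$_p$ above and below, with best possible constants, by the advantage of oracle averaging over oracle selection. Suppose further that the selection model contains the outcome regressors and that the regression function is positive and bounded away from zero. Then HRC$_p$ is asymptotically optimal if and only if that advantage is negligible. A corrected criterion is optimal for arbitrary candidates and is asymptotically no worse than the oracle that knows the selection probabilities. In balanced designs the correction extends the admissible range from $k=o(\xi)$ to $k=o(\sqrt{n\xi})$, and examples show that both orders are sharp for the respective criteria.

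**Keywords:** model averaging; asymptotic optimality; HRC$_p$; estimated propensity score; varying-coefficient partially linear model; missing data

**MSC:** 62D10; 62G08; 62G20

## 1. Introduction

Least squares model averaging chooses weights by minimizing an estimate of risk. Its usual justification is asymptotic optimality: the chosen weights perform as well as the best weights in hindsight. This property holds for the Mallows criterion [1,2] and for its heteroscedasticity-robust version HRC$_p$ [3], and the conditions were weakened in [4,5]. References [6–8] determine when the best average is substantially better than the best single model.

When responses are missing at random (MAR), the same criteria can be applied to an inverse probability weighted synthetic response. Wei, Wang and Liu [9] did so for linear models, and Zeng, Cheng and Hu [10] for the varying-coefficient partially linear model (VCPLM). In [10] there are countably many covariates and the outcome models grow with the sample size, but the selection model has a fixed dimension. Estimating it then changes the vector of synthetic responses by only $O_p(1)$.

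This paper asks what happens when the selection model grows too. It must grow if the selection probability is estimated nonparametrically. There is also a well-known reason to enlarge it on purpose: for a parameter of fixed dimension, a richer correct selection model does not increase the asymptotic variance and can remove the inefficiency of weighting [11,12]. One would expect the model averaging estimator to benefit in the same way.

We show that the oracle benefits, while HRC$_p$ can be harmed. The variance that is removed lies almost entirely off the diagonal of the covariance matrix of the synthetic responses, and squared residuals do not detect it. Let $k$ be the number of selection parameters, $M$ the number of candidates and $\xi$ the oracle risk. For logistic selection models, under the conditions of Section 2.2, we obtain the following results.

- For nested candidates, the excess risk of HRC$_p$ lies between explicit multiples of the advantage of averaging over selection. If the selection model contains the outcome regressors and the regression function is positive and bounded away from zero, HRC$_p$ is optimal exactly when averaging brings no first-order gain.
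- HRC$_p$ remains optimal if $k=o(\xi)$. At $k\asymp\xi$, enlarging a correct selection model can multiply its loss by almost $2$ for nested candidates, and by almost $M$ for candidates with commuting hat matrices. Relative to the oracle with known probabilities, these are the worst cases.
- Subtracting one trace from the criterion restores optimality. In balanced designs this holds for $k=o(\sqrt{n\xi})$, and it can fail at that order.

The closest earlier work known to us is [13]. It derives a $C_p$ criterion for causal models of fixed dimension, with a penalty that is reduced when the propensity score is estimated. Our correction is a growing-dimensional counterpart of that idea. A bias of order $k/n$ in weighted estimators of a scalar was studied in [14,15]. The link between nested averaging and isotonic regression appears in [16], and Theorem 3(ii) uses an argument familiar from $Q$-aggregation [17]. We have not found the equivalence above, the worst-case factors or the two thresholds for weight choice in the literature.

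Section 2 presents the estimators and the main theorems. Section 3 analyzes two designs that establish sharpness, and Section 4 concludes. All proofs are in Appendix A.

## 2. Model Averaging Estimation

### 2.1. Model and Estimators

As in [10], consider
$$y_i=\mu_i+\epsilon_i=X_i'\beta+Z_i'\alpha(u_i)+\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$
where $X_i$ and $Z_i$ may be countably infinite. We condition on the covariates throughout, and all quantities may depend on $n$. Let $\delta_i$ indicate that $y_i$ is observed. Write $\pi_i=P(\delta_i=1)=F(f_i)$, where $F$ is the logistic function.

The selection model is given by an $n\times k$ matrix $S$ of full column rank, whose rows $s_i'$ are functions of the covariates. For a fixed $\tau>1$, let
$$\hat\eta=\arg\max_{\|S\eta\|_\infty\le\tau}\ \sum_{i=1}^n\{\delta_is_i'\eta-\log(1+e^{s_i'\eta})\},\qquad \hat f=S\hat\eta,\qquad \hat\pi_i=F(\hat f_i). \tag{2}$$
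The constraint plays the role of the compact parameter space in [10]. The synthetic responses are $H_{\pi,i}=\delta_iy_i/\pi_i$ and $H_{\hat\pi,i}=\delta_iy_i/\hat\pi_i$.

The $m$th candidate regresses $H_{\hat\pi}$ on some linear covariates and on B-spline expansions of some varying coefficients. Let $P_m$ be its hat matrix. Let $P_*$, of rank $l$, be the hat matrix of the model containing all candidate regressors. For $w$ in the simplex $\mathcal W=\{w\in[0,1]^M:\sum_mw_m=1\}$, put
$$P(w)=\sum_{m=1}^Mw_mP_m,\qquad A(w)=I-P(w),\qquad L(w)=\|P(w)H_{\hat\pi}-\mu\|^2 .$$
The vertices of $\mathcal W$ are denoted by $w_m^0$. Weights $\hat w$ are *asymptotically optimal* if $L(\hat w)/\inf_{\mathcal W}L\to1$ in probability.

With $\sigma_i^2=E\epsilon_i^2$, define the diagonal matrices
$$V=\operatorname{diag}\{\pi_i(1-\pi_i)\},\qquad D=\operatorname{diag}\Big\{\mu_i\sqrt{(1-\pi_i)/\pi_i}\Big\},\qquad \Omega_0=\operatorname{diag}(\sigma_i^2/\pi_i).$$
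Let $Q$ be the orthogonal projection onto the column space of $V^{1/2}S$, and put
$$\Omega_\pi=\Omega_0+D^2,\qquad \Gamma=DQD,\qquad \Omega=\Omega_\pi-\Gamma=\Omega_0+D(I-Q)D. \tag{3}$$
Here $\Omega_\pi$ is the covariance matrix of $H_\pi$, and $\Gamma$ is the part that estimation of $\pi$ removes to first order. The relevant risk is
$$R(w)=\|A(w)\mu\|^2+\operatorname{tr}\{P(w)^2\Omega\},\qquad \xi=\min_{\mathcal W}R. \tag{4}$$
Replacing $\Omega$ by $\Omega_\pi$ defines $R_\pi$ and $\xi_\pi$, the risk and oracle risk with known probabilities. Replacing it by $\Omega_0$ defines $R_0$ and $\xi_0$, which belong to the infeasible augmented response $\mu_i+\delta_i\epsilon_i/\pi_i$. By (3), $\xi_0\le\xi\le\xi_\pi$, and adding columns to $S$ can only decrease $R(w)$.

### 2.2. Weight Choice Criteria and Their Expansions

The HRC$_p$ criterion of [10] is
$$\mathcal C(w)=\|H_{\hat\pi}-P(w)H_{\hat\pi}\|^2+2\sum_{i=1}^n\hat\epsilon_i^2P_{ii}(w),\qquad \hat\epsilon=\sqrt{\frac n{n-l}}\,(I-P_*)H_{\hat\pi}. \tag{5}$$
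To correct it, let $\tilde\mu=P_*H_{\hat\pi}$. Obtain $\hat V$, $\hat D$ and $\hat Q$ by substituting $(\tilde\mu,\hat\pi)$ for $(\mu,\pi)$, and set
$$\mathcal C^\dagger(w)=\mathcal C(w)-2\operatorname{tr}\{P(w)\hat D\hat Q\hat D\}. \tag{6}$$
Let $\hat w$ and $\hat w^\dagger$ minimize (5) and (6) over $\mathcal W$. Both are convex quadratic programs.

Let $h$ be the largest diagonal entry of $P_*$ and of $S(S'S)^{-1}S'$. We call a design *balanced* if $h=O\{(k+l)/n\}$. The symbols $c$ and $C$ denote positive constants that do not depend on $n$. We use the following conditions.

- (Condition (C.1)) The variables $\epsilon_1,\delta_1,\dots,\epsilon_n,\delta_n$ are independent, with $E\epsilon_i=0$, $\sigma_i^2\ge c$, $E\epsilon_i^4\le C$ and $|\mu_i|\le C$.
- (Condition (C.2)) $\|f\|_\infty\le\tau$, and there is an $\eta^0$ with $\|S\eta^0\|_\infty\le\tau-1$. Write $a_n=\|f-S\eta^0\|$.
- (Condition (C.3)) $h\log n\to0$.
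- (Condition (C.4)) $\{M^2+h(k+l)+a_n^2\}/\xi\to0$.

Condition (C.1) includes MAR and implies, with (C.2), that $\xi_0$, $\xi$ and $\xi_\pi$ have the same order. Condition (C.2) covers correct selection models ($a_n=0$) and sieve approximations. Condition (C.3) excludes influential observations. In (C.4), the requirement $M^2=o(\xi)$ is that of [4], and the middle term is $O\{(k+l)^2/n\}$ in a balanced design. Conditions (C.7) and (C.8) of [10] force $l=o(\xi_\pi)$, which makes the whole penalty negligible. We do not impose this, so bias and variance may be of the same order.

**Theorem 1.** *Suppose that Conditions (C.1)–(C.4) hold. Then, uniformly in $w\in\mathcal W$,*
$$L(w)=R(w)\{1+o_p(1)\}, \tag{7}$$
$$\mathcal C(w)=\|H_{\hat\pi}-\mu\|^2+R(w)\{1+o_p(1)\}+2\operatorname{tr}\{P(w)\Gamma\}, \tag{8}$$
$$\mathcal C^\dagger(w)=\|H_{\hat\pi}-\mu\|^2+R(w)\{1+o_p(1)\}. \tag{9}$$
*If $\bar w$ minimizes $\tilde R(w)=R(w)+2\operatorname{tr}\{P(w)\Gamma\}$ over $\mathcal W$, then $L(\hat w)/R(\bar w)\to1$ in probability.*

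Thus HRC$_p$ charges for variance that is no longer present. It is asymptotically optimal exactly when the nonrandom ratio $R(\bar w)/\xi$ tends to one.

### 2.3. The Excess Risk of HRC$_p$

Suppose first that the candidates are strictly nested and listed in increasing order. For $j=2,\dots,M$, let $E_j=P_j-P_{j-1}$ and
$$b_j=\|E_j\mu\|^2,\qquad v_j=\operatorname{tr}(E_j\Omega),\qquad \gamma_j=\operatorname{tr}(E_j\Gamma).$$
Let $\underline\kappa$ and $\bar\kappa$ be the smallest and largest values of $\gamma_j/v_j$. The advantage of oracle averaging over oracle selection is
$$G=\min_mR(w_m^0)-\xi .$$

**Theorem 2.** *Suppose that Conditions (C.1)–(C.4) hold and that the $M\ge2$ candidates are strictly nested. Then $\bar\kappa\le C$ and*
$$\min(1,\underline\kappa)^2\,G\ \le\ R(\bar w)-\xi\ \le\ \max(1,\bar\kappa)^2\,G. \tag{10}$$
*Suppose also that the column space of $S$ contains all candidate regressors and that $\mu_i\ge c$ for all $i$. Then $\underline\kappa$ is bounded away from zero, and $\hat w$ is asymptotically optimal if and only if $G/\xi\to0$.*

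The additional assumptions describe an ordinary situation: the outcome is positive, and its predictors are also entered in the selection model. HRC$_p$ then forfeits a fixed share of whatever averaging could have gained. If $\underline\kappa\ge1$, it is asymptotically no better than the best single model.

Both constants in (10) are attained. For $M=2$, direct minimization gives
$$R(\bar w)-\xi=\frac{\min(b_2,\gamma_2)^2}{b_2+v_2},\qquad G=\frac{\min(b_2,v_2)^2}{b_2+v_2}.$$
The ratio is $1$ for small $b_2$ and $(\gamma_2/v_2)^2$ for large $b_2$.

Failure occurs even for a fixed smooth regression function. Take $\mu_i=1+u_i$, $u_i=i/n$ and constant $\pi_i$. Use step functions on $J/2$ and $J$ equal intervals as candidates, where $J\asymp n^{1/3}$ is an even divisor of $n$, and use the larger one as the selection model. Then $b_2=n/(4J^2)$, $v_2$ and $\xi$ all have order $n^{1/3}$. Hence $G\asymp\xi$, and HRC$_p$ is not optimal.

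The next theorem does not require nesting.

**Theorem 3.** *Suppose that Conditions (C.1)–(C.4) hold.*

*(i) Both $R(\bar w)-\xi$ and $\xi_\pi-\xi$ are at most $C\min(k,l)$. In particular, $\hat w$ is asymptotically optimal if $\min(k,l)=o(\xi)$.*

*(ii) If the $P_m$ commute, then $R(\bar w)\le\min_mR_\pi(w_m^0)\le M\xi_\pi$. If the candidates are nested, the factor $M$ can be replaced by $2$.*

Part (i) extends the conclusion of [10] to logistic models with $k=o(\xi)$. It also shows that in this range, estimating $\pi$ yields no first-order gain.

### 2.4. Asymptotic Optimality of the Corrected Criterion

**Theorem 4.** *Suppose that Conditions (C.1)–(C.4) hold. Then $\hat w^\dagger$ is asymptotically optimal and*
$$L(\hat w^\dagger)=\xi\{1+o_p(1)\}\le\xi_\pi\{1+o_p(1)\}.$$
*Suppose also that some vector $q$ satisfies $\max_i|q_i-\mu_i/\pi_i|\to0$, and that the entrywise product of $q$ with each candidate regressor lies in the column space of $S$. Then $L(\hat w^\dagger)/\xi_0\to1$ in probability.*

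The corrected criterion therefore restores the benefit of a richer selection model. The vector $q$ need not be known. It exists, for example, if $S$ contains the interactions of the candidate regressors with cells on which $\mu_i/\pi_i$ is nearly constant.

The correction also matters when $\pi$ is nonparametric. Consider a balanced design with $\xi\asymp n^{1/(2s+1)}$, $M^2+l^2/n=o(\xi)$ and $a_n^2\asymp nk^{-2s'}$. Here $s$ and $s'$ represent the smoothness of $\mu$ and of $f$. Some choice of $k$ satisfies (C.4) whenever $s'>s/(s+1)$, so $s'=1$ always suffices. The further requirement $k=o(\xi)$ can be met only if $s'>s$.

## 3. Two Analytical Designs

In both designs the selection models are correct, the errors are i.i.d. with variance $\sigma^2$ and satisfy (C.1), and $\tau$ is large enough for (C.2). Splines have degree zero, which keeps the calculations explicit.

### 3.1. Design 1: The Threshold $k\asymp\xi$

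Fix $M\ge2$, $p\in(0,1)$ and $\mu_0>0$. Let $J\to\infty$ with $J=o(n/\log n)$. Each of $J$ intervals of $u$ contains the same number of replicates of the full factorial design for $(x,z_2,\dots,z_M)\in\{-1,1\}^M$. Let
$$\pi_i=p,\qquad \mu_i=\mu_0+x_i\sqrt{\gamma J/n},\qquad \gamma=\mu_0^2(1-p)/p,\qquad \kappa=\mu_0^2(1-p)/\sigma^2 .$$
Candidate 1 contains only the intercept. For $m\ge2$, candidate $m$ adds a linear term in $x$ and a varying coefficient for $z_m$. The hat matrices commute, and the candidates are nested when $M=2$.

**Proposition 1.** *In Design 1, the loss divided by $\gamma J$ has the following limits in probability.*

| Selection model | Criterion | Limit |
|---|---|---|
| Intercept only | HRC$_p$ | $(1+\kappa)/(1+M\kappa)$ |
| All candidate regressors | HRC$_p$ | $1$ |
| All candidate regressors | Corrected | $1/\{1+(M-1)\kappa\}$ |

*The first limit is also that of $\xi_\pi/(\gamma J)$. The third is that of $\xi/(\gamma J)$ for the larger selection model.*

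Enlarging the selection model multiplies the loss of HRC$_p$ by $(1+M\kappa)/(1+\kappa)$. This tends to $M$ as $\kappa\to\infty$, so both factors in Theorem 3(ii) are sharp. For any fixed $\kappa>0$ it is unbounded in $M$. Since $k\asymp l\asymp\xi$, the order in Theorem 3(i) is sharp as well. For $M=2$ and $\kappa=3$, the three limits are $4/7$, $1$ and $1/4$.

### 3.2. Design 2: The Threshold $k\asymp\sqrt{n\xi}$

Let $k/\sqrt n\to\infty$ and $k=o(n/\log n)$. Each of $k/2$ intervals of $u$ contains $N=2n/k$ observations, equally divided among the values of $(x,z)\in\{-1,0,1\}\times\{-1,1\}$. Let $\pi_i=1/4$ and $\mu_i=1+z_i\sqrt{\Xi/n}$, where $\Xi\to\infty$ and $\Xi\le n$.

The selection model is $\eta_0(u)+x\eta_1(u)$, with both coefficients constant on each interval. Candidate 1 contains the intercept, and candidate 2 adds the covariate $\varphi=3x^2-2$. The design is balanced, (C.1)–(C.3) hold, and $\xi=\Xi+O(1)$.

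**Proposition 2.** *In Design 2, $\inf_{\mathcal W}L=\Xi+o_p(k^2/n)$, whereas both $L(\hat w)$ and $L(\hat w^\dagger)$ equal*
$$\Xi+\frac{k^2}{8n}\{1+o_p(1)\}.$$
*Hence each criterion is asymptotically optimal in this design if and only if $k^2/n=o(\xi)$.*

The second-order bias of the weights creates a spurious regressor, which both criteria retain. The term $hk$ in (C.4) therefore cannot be dropped. This remains so under the dimension conditions of [10], since $l=2$ and $\Xi$ may greatly exceed $\sqrt n$.

## 4. Conclusions

Once the selection model is as large as the oracle risk, its estimation can change the variance of the candidate estimators to first order. HRC$_p$ ignores this change. Under the assumptions of Theorem 2, it loses a fixed share of the advantage of averaging over selection. The corrected criterion removes the loss, in balanced designs up to the sharp order $k=o(\sqrt{n\xi})$.

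Several questions remain. We have treated only the logistic link and probabilities bounded away from zero and one. Proposition 2 concerns the criteria (5) and (6), and does not rule out bias-corrected or augmented synthetic responses for larger $k$. Finally, our results are asymptotic, and we have not studied finite samples numerically.

## Appendix A

Write $H=H_\pi$ and $\hat H=H_{\hat\pi}$, and abbreviate $P(w)$, $A(w)$, $R(w)$ to $P$, $A$, $R$. Statements involving $w$ are uniform over $\mathcal W$. Put
$$e=H-\mu,\qquad \zeta=V^{-1/2}(\delta-\pi),\qquad e^\circ=e-DQ\zeta .$$
We have $e_i=\delta_i\epsilon_i/\pi_i+D_{ii}\zeta_i$, with uncorrelated summands. Hence $e^\circ$ has mean zero and covariance $\Omega$.

Conditions (C.1) and (C.2) give $cI\preceq\Omega\preceq\Omega_\pi\preceq CI$ and bound the diagonals of $V$ and $\hat V$ away from zero. Therefore
$$R\ge\|A\mu\|^2+c\|P\|_F^2,\qquad \|(I-P_*)\mu\|^2\le\xi,\qquad 0\preceq P\preceq P_*,\qquad Q_{ii},\hat Q_{ii}\le Ch. \tag{A1}$$
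The pairs $(e_i,\zeta_i)$ are independent and centered, with bounded fourth moments. Thus a linear or quadratic form in them has variance at most $C$ times the sum of its squared coefficients. All variance bounds below use this fact.

**Lemma A1.** *Let $Y(w)$ be a polynomial of degree at most two in $w$, with square-integrable random coefficients and $\operatorname{Var}Y(w)\le CR(w)$ on $\mathcal W$. Under (C.4), $Y(w)=EY(w)+o_p\{R(w)\}$ uniformly.*

**Proof of Lemma A1.** Since $\sum_mw_m=1$, the variables $Y(w)-EY(w)$ lie in a subspace of $L_2$ of dimension at most $M^2$. Let $\{Y_j\}$ be an orthonormal basis. The Cauchy–Schwarz inequality gives
$$|Y(w)-EY(w)|^2\le\operatorname{Var}Y(w)\sum_jY_j^2,$$
and $E\sum_jY_j^2\le M^2$. The error relative to $R(w)$ is thus $O_p(M/\sqrt\xi)$. □

**Lemma A2.** *Under (C.1)–(C.3), $\|\hat f-f\|+\|\hat H-H\|=O_p(\sqrt k+a_n)$, and*
$$\hat H=\mu+e^\circ+g+\varrho,\qquad Eg=0,\quad \operatorname{Cov}(g)\preceq ChI,\quad \|\varrho\|=O_p(\sqrt{hk}+a_n).$$

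**Proof of Lemma A2.** Let $d=V^{-1/2}Q\zeta=S(S'VS)^{-1}S'(\delta-\pi)$. Since $\sum_jQ_{ij}^2=Q_{ii}\le Ch$, we have $E\|d\|^2\le Ck$ and $E\sum_id_i^4\le Chk$. By Hoeffding's inequality,
$$P(\|d\|_\infty>1)\le2ne^{-c/h}\to0.$$
We work on the event $\|d\|_\infty\le1$, on which $f^1=S\eta^0+d$ is feasible in (2).

Let $r=\hat f-f^1$. Optimality of $\hat f$ gives $r'\{\delta-F(\hat f)\}\ge0$. Also $r'(\delta-\pi-Vd)=0$, because $r$ lies in the column space of $S$. As $F'\ge c$ on $[-\tau,\tau]$,
$$c\|r\|^2\le r'\{F(\hat f)-F(f^1)\}\le r'\{\pi+Vd-F(f^1)\}\le C\|r\|\Big\{\Big(\sum_id_i^4\Big)^{1/2}+a_n\Big\}.$$
The last step is Taylor's formula, with $V_{ii}=F'(f_i)$. Hence $\tilde r=\hat f-f-d$ has norm $O_p(\sqrt{hk}+a_n)$, and the bound on $\|\hat f-f\|$ follows.

Next,
$$\hat H_i-H_i=H_i(1-\pi_i)\{e^{-(\hat f_i-f_i)}-1\}=-H_i(1-\pi_i)d_i+O\{|H_i|(d_i^2+|\tilde r_i|)\}.$$
The vectors $\hat f$, $d$ and $\tilde r$ depend only on $\delta$, and $E(H_i^2\mid\delta)\le C$. So $\|\hat H-H\|=O_p(\sqrt k+a_n)$, and the remainder above has norm $O_p(\sqrt{hk}+a_n)$.

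Substitute $H_i=\mu_i+e_i$ in the leading term. It becomes $-(DQ\zeta)_i+g_i^0$, where $g_i^0=-e_i(1-\pi_i)d_i$. We have $|Eg_i^0|\le CQ_{ii}$, so $\|Eg^0\|^2\le Chk$. For any fixed vector $x$,
$$\operatorname{Var}(x'g^0)\le C\sum_{i,j}x_i^2Q_{ij}^2\le Ch\|x\|^2.$$
Take $g=g^0-Eg^0$ and absorb $Eg^0$ into $\varrho$. □

**Proof of Theorem 1.** Let $\psi=g+\varrho$ and $\hat e=\hat H-\mu=e^\circ+\psi$. Since $E\|P_*g\|^2\le Chl$, Lemma A2 and (C.4) give $\|P_*\psi\|=o_p(\sqrt\xi)$.

*Step 1: the loss.* The polynomial $\|Pe^\circ-A\mu\|^2$ has mean $R$ and variance at most $C(\|PA\mu\|^2+\|P^2\|_F^2)\le CR$. By Lemma A1, it equals $R\{1+o_p(1)\}$. Now $L=\|Pe^\circ-A\mu+P\psi\|^2$ and $\|P\psi\|\le\|P_*\psi\|$, which proves (7). We also obtain $\|Pe^\circ\|=O_p(\sqrt R)$.

*Step 2: the residual sum of squares.* Expanding the square,
$$\|\hat H-P\hat H\|^2=\|\hat e\|^2+L+2\hat e'A\mu-2\hat e'P\hat e .$$
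Lemma A1 gives $(e^\circ+g)'A\mu=o_p(R)$ and $e^{\circ\prime}Pe^\circ=\operatorname{tr}(P\Omega)+o_p(R)$. Moreover, $|\varrho'A\mu|\le\|\varrho\|\sqrt R=o_p(R)$, and
$$|\hat e'P\hat e-e^{\circ\prime}Pe^\circ|\le2\|P_*\psi\|\,\|Pe^\circ\|+\|P_*\psi\|^2=o_p(R).$$
Consequently,
$$\|\hat H-P\hat H\|^2=\|\hat e\|^2+R-2\operatorname{tr}(P\Omega)+o_p(R). \tag{A2}$$

*Step 3: the HRC$_p$ penalty.* Put $\nu^2=\xi+k+l+a_n^2$, so that $h\nu^2=o(\xi)$. From
$$\tilde\mu-\mu=-(I-P_*)\mu+P_*e+P_*(\hat H-H)$$
we get $\|\tilde\mu-\mu\|=O_p(\nu)$. Thus $(I-P_*)\hat H=e+\chi$, where $\chi=(\hat H-H)-(\tilde\mu-\mu)$ has norm $O_p(\nu)$.

Lemma A1 yields
$$\sum_ie_i^2P_{ii}=\operatorname{tr}(P\Omega_\pi)+o_p(R),\qquad \sum_ie_i^2(P^2)_{ii}=O_p(R).$$
Since $P=PP_*$, the Cauchy–Schwarz inequality gives $P_{ii}^2\le h(P^2)_{ii}$. Therefore
$$\Big|\sum_ie_i\chi_iP_{ii}\Big|\le\sqrt h\,\|\chi\|\,O_p(\sqrt R)=o_p(R),\qquad \sum_i\chi_i^2P_{ii}\le h\|\chi\|^2=o_p(R).$$
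As $l/n\le h$, the factor $n/(n-l)$ changes the sum by $O(hl)+o_p(R)=o_p(R)$. Hence $\sum_i\hat\epsilon_i^2P_{ii}=\operatorname{tr}(P\Omega_\pi)+o_p(R)$. Together with (A2), this proves (8).

*Step 4: the correction.* Let $\Lambda=\hat V^{1/2}V^{-1/2}$. Then $(I-\hat Q)\Lambda Q=0$, and $Q$ and $\hat Q$ have equal rank. It follows that
$$\|\hat Q-Q\|_F^2=2\|(I-\hat Q)Q\|_F^2\le2\|(I-\Lambda)Q\|_F^2\le Ch\|\hat f-f\|^2 .$$
Also $|\hat D_{ii}-D_{ii}|\le C(|\tilde\mu_i-\mu_i|+|\hat f_i-f_i|)$. With $B=DQ$ and $\hat B=\hat D\hat Q$, we obtain
$$\|\hat B-B\|_F\le\|(\hat D-D)\hat Q\|_F+C\|\hat Q-Q\|_F=O_p(\sqrt h\,\nu)=o_p(\sqrt\xi).$$
Since $\Gamma=BB'$ and $\|PB\|_F\le C\sqrt R$,
$$|\operatorname{tr}\{P(\hat B\hat B'-BB')\}|\le2\|PB\|_F\|\hat B-B\|_F+\|\hat B-B\|_F^2=o_p(R).$$
This proves (9).

*Step 5: the weights.* On $\mathbb R^M$ define the seminorm
$$\|x\|_R^2=\Big\|\sum_mx_m(I-P_m)\mu\Big\|^2+\operatorname{tr}\Big\{\Big(\sum_mx_mP_m\Big)^2\Omega\Big\}.$$
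On $\mathcal W$ we have $R(w)=\|w\|_R^2$. Let $w^*$ minimize $R$. The first-order conditions for $\bar w$ and $w^*$ give
$$\tilde R(w)-\tilde R(\bar w)\ge\|w-\bar w\|_R^2,\qquad R(w)-\xi\ge\|w-w^*\|_R^2,\qquad w\in\mathcal W. \tag{A3}$$
By (8), (A3) and $\mathcal C(\hat w)\le\mathcal C(\bar w)$,
$$\{R(\hat w)^{1/2}-R(\bar w)^{1/2}\}^2\le\|\hat w-\bar w\|_R^2\le o_p(1)\{R(\hat w)+R(\bar w)\}.$$
Thus $R(\hat w)/R(\bar w)\to1$ in probability, and (7) completes the proof. □

**Proof of Theorem 2.** Use the coordinates $\lambda_j=\sum_{m\ge j}w_m$, so that $\mathcal W$ becomes $1\ge\lambda_2\ge\dots\ge\lambda_M\ge0$. All sums below run over $j\ge2$. Up to additive constants,
$$R=\sum_j\{(1-\lambda_j)^2b_j+\lambda_j^2v_j\},\qquad \tilde R=R+2\sum_j\lambda_j\gamma_j.$$
Put $\omega_j=b_j+v_j$ and $t_j=b_j/\omega_j$. Let $\lambda^*$ and $\bar\lambda$ correspond to $w^*$ and $\bar w$.

*Lower bound.* Let $\mathcal I$ be the $\omega$-weighted least squares projection onto nonincreasing sequences. We use the following standard facts [18, Chapter 1].

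- The map $\mathcal I$ preserves coordinatewise order and commutes with increasing affine maps.
- The residual $t-\mathcal I(t)$ has weighted sum zero on each level set of $\mathcal I(t)$.
- Truncating $\mathcal I(t)$ to $[0,1]$ gives the projection onto nonincreasing sequences in $[0,1]$.

Completing squares shows that $\lambda^*=\mathcal I(t)$ and $\bar\lambda=\{\mathcal I(t-\gamma/\omega)\}_+$. Since $\gamma_j/\omega_j\ge\underline\kappa(1-t_j)$, we have $\bar\lambda_j\le\{\lambda_j^*-\underline\kappa(1-\lambda_j^*)\}_+$. Hence
$$\lambda_j^*-\bar\lambda_j\ge\min(1,\underline\kappa)\min(\lambda_j^*,1-\lambda_j^*).$$
By (A3),
$$R(\bar w)-\xi\ge\min(1,\underline\kappa)^2\sum_j\omega_j\min(\lambda_j^*,1-\lambda_j^*)^2 .$$
The sequence $1\{\lambda_j^*\ge1/2\}$ represents a single model and is constant on the level sets of $\lambda^*$. By the second fact, its risk exceeds $\xi$ by exactly the last sum. That sum is therefore at least $G$.

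*Upper bound.* Let $m$ be the best single model. Put $K=\max(1,\bar\kappa)$, $x_j=1-\bar\lambda_j$ and $X=\sum_{j\le m}\omega_jx_j^2$. Then
$$R(\bar w)-R(w_m^0)=\Big(X-2\sum_{j\le m}x_jv_j\Big)+\sum_{j>m}(\omega_j\bar\lambda_j^2-2\bar\lambda_jb_j). \tag{A4}$$
Setting $\lambda_j=0$ for $j>m$ preserves feasibility. The first-order condition for $\bar\lambda$ in that direction gives $\sum_{j>m}\omega_j\bar\lambda_j^2\le\sum_{j>m}\bar\lambda_jb_j$, so the last sum in (A4) is nonpositive. Setting $\lambda_j=1$ for $j\le m$ also preserves feasibility, and gives
$$X\le\sum_{j\le m}x_j(v_j+\gamma_j)\le(1+K)\sum_{j\le m}x_jv_j. \tag{A5}$$
Now consider the feasible sequence equal to $1-x_j/(1+K)$ for $j\le m$ and to zero afterwards. By (A5), its risk is at most $R(w_m^0)-X/(1+K)^2$. Hence $X\le(1+K)^2G$. From (A4) and (A5),
$$R(\bar w)-R(w_m^0)\le\frac{K-1}{K+1}X\le(K^2-1)G.$$
Adding $G$ to both sides proves the upper bound.

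*The equivalence.* We have $v_j\asymp\operatorname{rank}E_j$ and $\gamma_j\le C\operatorname{rank}E_j$, so $\bar\kappa\le C$. Under the additional assumptions, let $x$ be a unit vector in the range of $P_*$. Then $V^{1/2}x$ lies in the range of $Q$, so
$$x'\Gamma x=\|QDx\|^2\ge\frac{(x'V^{1/2}Dx)^2}{\|V^{1/2}x\|^2}\ge\Big\{\sum_i\mu_i(1-\pi_i)x_i^2\Big\}^2\ge c .$$
Thus $\underline\kappa\ge c$, and (10) gives $R(\bar w)-\xi\asymp G$. The claim follows from Theorem 1. □

**Proof of Theorem 3.** (i) The matrix $P_*\Gamma P_*$ has bounded norm and rank at most $\min(k,l)$. Hence $\xi_\pi-\xi\le\operatorname{tr}\{P(w^*)^2\Gamma\}\le C\min(k,l)$. With $\Delta=P(w^*)-P(\bar w)$, inequality (A3) gives
$$R(\bar w)-\xi\le2\operatorname{tr}(\Delta\Gamma)-c\|\Delta\|_F^2\le c^{-1}\|P_*\Gamma P_*\|_F^2\le C\min(k,l).$$

(ii) The first-order condition for $\bar w$ in the direction of $w_m^0$ reads
$$R(\bar w)\le\mu'A(\bar w)(I-P_m)\mu+\operatorname{tr}\{P(\bar w)P_m\Omega\}+\operatorname{tr}[\{P_m-P(\bar w)\}\Gamma].$$
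By commutativity, $A(\bar w)(I-P_m)\preceq I-P_m$ and $P(\bar w)P_m\preceq P_m$. So the right side is at most $R_\pi(w_m^0)$.

Products of commuting projections are positive semidefinite. All cross terms in $R_\pi(w)$ are therefore nonnegative, and
$$R_\pi(w)\ge\sum_mw_m^2R_\pi(w_m^0)\ge M^{-1}\min_mR_\pi(w_m^0).$$

For nested candidates, fix $w$ and let $U$ be uniform on $(1/4,3/4)$. The spectral projection of $P(w)$ onto eigenvalues above $U$ is one of the $P_m$. Its expectation is $\phi(P(w))$, where $\phi(\lambda)=\min\{1,(2\lambda-1/2)_+\}$. On $[0,1]$ we have $\phi(\lambda)\le2\lambda^2$ and $1-\phi(\lambda)\le2(1-\lambda)^2$. Since $R_\pi(w_m^0)=\mu'(I-P_m)\mu+\operatorname{tr}(P_m\Omega_\pi)$, taking expectations gives $\min_mR_\pi(w_m^0)\le2R_\pi(w)$. □

**Proof of Theorem 4.** The first assertions follow from (7), (9) and $\xi\le\xi_\pi$. For the last one, note that $D=V^{1/2}\operatorname{diag}(\mu_i/\pi_i)$ and, by assumption, $(I-Q)V^{1/2}\operatorname{diag}(q)P=0$. Hence
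$$R-R_0=\|(I-Q)DP\|_F^2\le\max_i|q_i-\mu_i/\pi_i|^2\,\|P\|_F^2=o(R),$$
so that $\xi/\xi_0\to1$. □

**Proof of Proposition 1.** Put $v=\sigma^2/p$ and $\lambda=\sum_{m\ge2}w_m$. The regressor blocks are orthogonal, and $h=l/n$ with $l=2+(M-1)J$. In operator norm, $D=\sqrt\gamma\,I+o(1)$. For the larger selection model $Q=P_*$, so $\Gamma=\gamma P_*+o(1)$. Uniformly in $w$,
$$\frac{R(w)}J=\gamma(1-\lambda)^2+v\sum_{m\ge2}w_m^2+o(1),\qquad \frac{\tilde R(w)}J=\gamma(1+\lambda^2)+v\sum_{m\ge2}w_m^2+o(1).$$
The expansion of $R_\pi(w)/J$ is that of $R(w)/J$ with $v+\gamma$ in place of $v$. Minimizing, we find
$$\frac\xi J\to\frac{\gamma v}{v+(M-1)\gamma},\qquad \frac{\xi_\pi}J\to\frac{\gamma(v+\gamma)}{v+M\gamma}.$$
At $\bar w$ we have $\lambda\to0$, so $R(\bar w)/J\to\gamma$. Conditions (C.1)–(C.4) hold for both selection models, because $h(k+l)=O(J^2/n)=o(J)$. Since $\kappa=\gamma/v$, the three limits follow from Theorems 1 and 3(i), Theorem 1, and Theorem 4, respectively. □

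**Proof of Proposition 2.** The problem (2) separates over the intervals. Fix one interval, and put $p=1/4$ and $v_0=p(1-p)$. Let $\bar\delta_x$ and $\hat\pi_x$ be the response rate and fitted probability at level $x\in\{-1,0,1\}$. In these coordinates $\varphi=(1,-2,1)'$. The vector $\varepsilon=(\bar\delta_x-p)_x$ has covariance $(3v_0/N)I$ and $E\|\varepsilon\|^3=O(N^{-3/2})$.

For small $\|\varepsilon\|$ the constraint is inactive. The likelihood equations then say that, for some scalar $\theta$,
$$\hat\pi_x=\bar\delta_x-\theta\varphi_x,\qquad \sum_x\varphi_x\operatorname{logit}\hat\pi_x=0.$$
Put $\tilde\varepsilon=\varepsilon-\varphi\varphi'\varepsilon/6$. By the implicit function theorem and Taylor's formula, $\theta=\theta_1+\theta_2+O(\|\varepsilon\|^3)$, where
$$\theta_1=\frac{\varphi'\varepsilon}6,\qquad \theta_2=\frac{2p-1}{12v_0}\sum_x\varphi_x\tilde\varepsilon_x^2 .$$
It follows that
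$$\frac{\bar\delta_x}{\hat\pi_x}-1=\varphi_x\Big\{\frac{\theta_1+\theta_2}p-\frac{\theta_1\tilde\varepsilon_x}{p^2}\Big\}+O(\|\varepsilon\|^3),\qquad |\hat\pi_x-p|\le C\|\varepsilon\|. \tag{A6}$$
All terms are bounded, so (A6) holds for every $\varepsilon$ with larger constants.

We have $E\theta_1=0$, $E\theta_1\tilde\varepsilon_x=0$ and $E\tilde\varepsilon_x^2=(3v_0/N)(1-\varphi_x^2/6)$. Thus $E\theta_2=(2p-1)/(4N)$. The $\delta_i$ are exchangeable within a level, and $\hat\pi$ depends on them only through the $\bar\delta_x$. Therefore
$$E\hat H_i=\mu_i\Big\{1-\frac{\varphi_i}{2N}+O(N^{-3/2})\Big\}.$$

Now regard $\varphi$ as an $n$-vector, with $\|\varphi\|^2=2n$. By the second bound in (A6), each interval contributes $O(N)$ to the variances of $\sum_i\hat H_i$ and $\varphi'\hat H$. The intervals are independent and $\sqrt n=o(k)$. Hence
$$\sum_i(\hat H_i-1)=o_p(k),\qquad \varphi'\hat H=-\frac k2\{1+o_p(1)\}.$$
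Let $\hat\Delta=(\varphi'\hat H)^2/(2n)=k^2\{1+o_p(1)\}/(8n)$. By orthogonality,
$$L(w)=\Xi+w_2^2\hat\Delta+o_p(k^2/n),\qquad \|\hat H-P\hat H\|^2=\|(I-P_*)\hat H\|^2+(1-w_2)^2\hat\Delta .$$
The diagonal entries of $P_*$ are at most $3/n$, and $\|\hat H\|^2=O_p(n)$. So the penalty terms in (5) and (6) are $O_p(1)$, uniformly in $w$. Since $\hat\Delta\to\infty$, both criteria select $w_2\to1$ in probability. The value $w_2=0$ gives the stated infimum. □
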